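# A short proof of the Sahu–Singh convergence theorem for operator inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the semilocal convergence theorem of Sahu and Singh [Filomat 26 (2012)] for the inclusion \(Fx+Gx+Tx\ni0\) in a Hilbert space. Here \(F\) is differentiable, \(G\) is maximal monotone and \(T\) is Lipschitz continuous. The sum \(F'_{x_0}+G\) is assumed strongly monotone, and a Kantorovich-type condition is imposed at the starting point \(x_0\). One minimization shows that the Newton steps exist. One inequality then gives existence, local uniqueness and the error bound. No surjectivity theorem for monotone operators is used, not even Minty's. The original statement needs three small corrections, and an example shows that each is necessary.

*2020 Mathematics Subject Classification.* 49M15, 47H05, 65J15.

*Keywords.* Generalized Newton method, maximal monotone operator, S-iteration process, Fitzpatrick function.

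## 1. Introduction

In what follows, \(H\) is a real Hilbert space and \(D\subseteq H\) is a closed convex set whose interior \(D_0\) is nonempty. The closed and open balls of radius \(r\) about \(x\) are \(B_r[x]\) and \(B_r(x)\). We write \(F'_x\) for the Fréchet derivative of \(F\) at \(x\). A set-valued operator is identified with its graph, so that \((x,u)\in G\) means \(u\in Gx\).

**Definition 1.1.** Let \(K_0\ge0\). An operator \(G:H\to2^H\) is

(i) *\(K_0\)-monotone* if \(\langle a-x,b-u\rangle\ge K_0\|a-x\|^2\) for all \((a,b),(x,u)\in G\), and *monotone* if this holds with \(K_0=0\);

(ii) *maximal monotone* if it is monotone and contains every pair \((x,u)\) such that \(\langle a-x,b-u\rangle\ge0\) for all \((a,b)\in G\). Equivalently, it is monotone and has no proper monotone extension.

Given \(F,T:D\to H\) and a maximal monotone operator \(G\), the problem is to
\[
\text{find }x\in D\text{ such that }Fx+Gx+Tx\ni0. \tag{1}
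\]
For \(G=0\) this is an equation with a possibly nonsmooth term. When \(G\) is the subdifferential of a proper lower semicontinuous convex function, it is a variational inequality.

Uko [11] studied Newton's method for (1) with \(T=0\), including the variant in which the derivative is frozen at the starting point. Argyros [1] brought center-Lipschitz conditions into this setting. Further Kantorovich-type theorems for inclusions appear in [2, 9, 12]. Sahu and Singh [8] admitted the term \(T\) and combined the frozen step with Sahu's normal S-iteration, as follows.

**Algorithm 1.2.** Fix \(x_0\in D_0\) and \(\alpha\in[0,1]\). For \(n\ge0\), determine \(y_n,z_n,x_{n+1}\) from
\[
\begin{cases}
F'_{x_0}y_n+Gy_n\ni F'_{x_0}x_n-Fx_n-Tx_n,\\
z_n=(1-\alpha)x_n+\alpha y_n,\\
F'_{x_0}x_{n+1}+Gx_{n+1}\ni F'_{x_0}z_n-Fz_n-Tz_n.
\end{cases} \tag{2}
\]

Their main result, [8, Theorem 2.5], is Theorem 2.3 below, with the corrections listed in Remark 2.4. Their proof takes the solvability of the steps from a lemma of Uko, on which [9] also relies. It then uses two separate monotonicity computations to show that the Newton map preserves a ball and contracts it. A second contraction, the S-operator, gives convergence, and a quadratic inequality gives uniqueness in a larger ball.

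We keep the Newton map and the contraction idea of [8], and simplify both halves of the argument.

* **Solvability of the steps.** The usual derivation has two stages. One proves Minty's theorem [7], that \(I+G\) is onto, and then passes from \(I\) to the possibly nonsymmetric operator \(F'_{x_0}\), for instance by a fixed point argument or a sum theorem. Lemma 2.1 has one stage and needs neither duality nor weak compactness.
* **Convergence.** A single inequality, (7), has a coefficient \(\ell\) that is an affine function. Its values at three points give invariance of the ball, contraction and uniqueness in the larger ball. The two monotonicity computations, the S-operator and the case analysis of the quadratic inequality all drop out.

The tools come from earlier work. The proof of Lemma 2.1 adapts the proof of Minty's theorem by Simons and Zălinescu [10], which uses Fitzpatrick's function [4]. Our modification is to build the linear operator into the function being minimized and to finish with its adjoint. More general surjectivity theorems based on Fitzpatrick's function are due to Martínez-Legaz [6], and Ghoussoub [5] also solves monotone inclusions by minimization. Lemma 2.2 is a standard estimate (see [3, Section 4.1]). Lipschitz bounds that depend on the distance from \(x_0\) are familiar from Kantorovich theory for equations (see [13]).

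## 2. Convergence analysis

We need two lemmas. The first is Uko's lemma, together with a Lipschitz bound.

**Lemma 2.1.** *Let \(U:H\to H\) be bounded and linear, with \(\langle Ux,x\rangle\ge\eta\|x\|^2\) for all \(x\), where \(\eta\in\mathbb R\). Let \(G\) be maximal monotone and \(K_0\)-monotone, and suppose that \(m=\eta+K_0>0\). Then \((U+G)^{-1}\) is single-valued, defined on all of \(H\), and Lipschitz continuous with constant \(1/m\).*

**Proof.** If \(w_i\in Ux_i+Gx_i\) for \(i=1,2\), then \(m\|x_1-x_2\|^2\le\langle w_1-w_2,x_1-x_2\rangle\). This gives single-valuedness and the Lipschitz bound.

It remains to solve \(Ux+Gx\ni w\). Replace \(U\) by \((U+K_0I)/m\) and \(G\) by \((G-K_0I-w)/m\). The latter operator is monotone. It is maximal because a proper monotone extension \(M\) of it would give the proper monotone extension \(mM+K_0I+w\) of \(G\). So we may assume that \(\langle Ux,x\rangle\ge\|x\|^2\) and \(w=0\).

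On \(H\times H\), put
\[
\Phi(x,u)=-\inf_{(a,b)\in G}\langle a-x,b-u\rangle,\qquad f(x,u)=\Phi(x,u)+\tfrac12\|Ux+u\|^2 .
\]
By Definition 1.1, \(G\) is nonempty, \(\Phi=0\) on \(G\), and \(\Phi>0\) off \(G\). In particular, \(0\le\inf f<\infty\). The quadratic form
\[
Q(x,u)=\tfrac12\|Ux+u\|^2-\langle x,u\rangle\ \ge\ \tfrac12\|Ux+u-x\|^2+\tfrac12\|x\|^2
\]
is the square of an equivalent norm on \(H\times H\). Moreover,
\[
(f-Q)(x,u)=\sup_{(a,b)\in G}\bigl(\langle a,u\rangle+\langle x,b\rangle-\langle a,b\rangle\bigr)
\]
is convex and lower semicontinuous. Hence, for \(p,q\in H\times H\) and \(0<t<1\),
\[
\inf f\le f((1-t)p+tq)\le(1-t)f(p)+tf(q)-t(1-t)Q(q-p). \tag{3}
\]
Taking \(t=\frac12\) shows that a minimizing sequence is Cauchy, so \(f\) has a minimizer \(p=(x,u)\). For this \(p\), subtract \(f(p)\) in (3), divide by \(t\) and let \(t\to0\). This gives
\[
Q(q-p)\le f(q)-f(p). \tag{4}
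\]

Let \(z=Ux+u\). For \(q=(a,b)\in G\), write \(s=U(a-x)+b-u\). Then
\[
Q(q-p)=\tfrac12\|s\|^2-\langle a-x,b-u\rangle,\qquad f(q)=\tfrac12\|z+s\|^2,\qquad f(p)\ge\tfrac12\|z\|^2 .
\]
So (4) yields \(\langle a-x,b-u\rangle+\langle z,s\rangle\ge0\). Adding \(\langle Uz,z\rangle\ge\|z\|^2\), we obtain
\[
\langle a-x+z,\ b-u+U^*z\rangle\ge\|z\|^2\qquad\text{for all }(a,b)\in G .
\]
Thus \(0\le\Phi(x-z,u-U^*z)\le-\|z\|^2\). It follows that \(z=0\) and \(\Phi(x,u)=0\), that is, \(-Ux=u\in Gx\). \(\square\)

**Lemma 2.2.** *Let \(F:D\to H\) be continuous on \(D\) and Fréchet differentiable on \(D_0\). Let \(x_0,x\in D_0\) and \(y\in D\). If \(\|F'_v-F'_{x_0}\|\le K\|v-x_0\|\) for every \(v\in D_0\) on the segment from \(x\) to \(y\), then*
\[
\|Fy-Fx-F'_{x_0}(y-x)\|\le\tfrac K2\bigl(\|x-x_0\|+\|y-x_0\|\bigr)\|y-x\| .
\]

**Proof.** The function \(g(t)=(F-F'_{x_0})((1-t)x+ty)\) is continuous on \([0,1]\). For \(0<t<1\), the point \((1-t)x+ty\) lies in \(D_0\) by convexity, so
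\[
\|g'(t)\|\le K\bigl((1-t)\|x-x_0\|+t\|y-x_0\|\bigr)\|y-x\| .
\]
By the mean value inequality, \(\|g(1)-g(0)\|\) is at most the integral of the right side over \([0,1]\). \(\square\)

We can now prove the theorem of Sahu and Singh.

**Theorem 2.3.** *Let \(F:D\to H\) be continuous on \(D\) and Fréchet differentiable on \(D_0\). Let \(T:D\to H\) have Lipschitz constant \(L\ge0\), and let \(G\) be maximal monotone. Suppose that \(x_0\in D_0\) and the constants \(\beta,K>0\), \(K_0\ge0\), \(\eta\in\mathbb R\) satisfy:*

(i) *\(\|Fx_0+Tx_0+u_0\|\le\beta\) for some \(u_0\in Gx_0\);*

(ii) *\(\langle F'_{x_0}x,x\rangle\ge\eta\|x\|^2\) for all \(x\in H\);*

(iii) *\(G\) is \(K_0\)-monotone and \(m=\eta+K_0>0\).*

*Put \(c=L/m\), \(d=\beta/m\) and \(h=Kd/m\). Assume that \(c<1\) and \(h<(1-c)^2/2\), and set*
\[
\delta=\sqrt{(1-c)^2-2h},\qquad r=\frac{2d}{1-c+\delta},\qquad r_1=\frac{2d}{1-c-\delta},\qquad \gamma=1-\delta .
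\]
*Suppose finally that \(B_r[x_0]\subseteq D_0\) and*

(iv) *\(\|F'_x-F'_{x_0}\|\le K\|x-x_0\|\) for all \(x\in B_r[x_0]\).*

*Then the following hold for every \(\alpha\in[0,1]\).*

(a) *Problem (1) has exactly one solution \(x^*\) in \(B_r[x_0]\). If the inequality in (iv) holds on \(B_{r_1}(x_0)\cap D_0\), then \(x^*\) is the only solution in \(B_{r_1}(x_0)\cap D\).*

(b) *Algorithm 1.2 determines a unique sequence \(\{x_n\}\). It lies in \(B_r[x_0]\) and converges to \(x^*\).*

(c) *With \(\rho=\gamma(1-\alpha+\alpha\gamma)<1\),*
\[
\|x_n-x^*\|\le r\rho^n\le\frac dh\,\rho^n\qquad(n\ge0).
\]

**Proof.** Write \(B=B_r[x_0]\) and \(\ell(t)=(L+Kt/2)/m=c+ht/(2d)\). The numbers \(r=\frac dh(1-c-\delta)\) and \(r_1=\frac dh(1-c+\delta)\) are the roots of \(d+\ell(t)t=t\). Thus \(0<r<r_1\), \(r<d/h\), and
\[
d+\ell(r)r=r,\qquad \ell(2r)=\gamma<1,\qquad \ell(r+r_1)=1. \tag{5}
\]

By Lemma 2.1, \(J=(F'_{x_0}+G)^{-1}\) is a \(1/m\)-Lipschitz map on \(H\). Define the Newton map
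\[
Ax=J(F'_{x_0}x-Fx-Tx),\qquad x\in D .
\]
Its fixed points are exactly the solutions of (1). Since \(x_0=J(F'_{x_0}x_0+u_0)\), condition (i) gives
\[
\|Ax_0-x_0\|\le d. \tag{6}
\]
Lemma 2.2 and the Lipschitz bounds for \(J\) and \(T\) give
\[
\|Ax-Ay\|\le\ell\bigl(\|x-x_0\|+\|y-x_0\|\bigr)\,\|x-y\| \tag{7}
\]
for \(x,y\in B\). Under the additional hypothesis in (a), they give (7) for all \(x\in B\) and \(y\in B_{r_1}(x_0)\cap D\).

(a) We combine (7) with the three relations in (5), in turn. First, for \(x\in B\), (6) and (7) give \(\|Ax-x_0\|\le\ell(r)r+d=r\). So \(A\) maps \(B\) into itself.

Second, \(A\) has Lipschitz constant \(\ell(2r)=\gamma\) on \(B\). Hence \(\|A^{n+1}x_0-A^nx_0\|\le\gamma^nd\), and \(A^nx_0\) converges to a fixed point \(x^*\in B\).

Third, let \(y\ne x^*\) be a solution in \(B\) or, under the additional hypothesis, in \(B_{r_1}(x_0)\cap D\). As \(\ell\) is strictly increasing, (7) gives the contradiction
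\[
\|x^*-y\|=\|Ax^*-Ay\|<\ell(r+r_1)\|x^*-y\|=\|x^*-y\| .
\]

(b), (c) The inclusions in (2) say that \(y_n=Ax_n\) and \(x_{n+1}=Az_n\). Since \(B\) is convex and \(A(B)\subseteq B\), all iterates are uniquely defined and lie in \(B\). Finally,
\[
\|x_{n+1}-x^*\|\le\gamma\|z_n-x^*\|\le\gamma(1-\alpha+\alpha\gamma)\|x_n-x^*\|,
\]
and \(\|x_0-x^*\|\le r<d/h\). \(\square\)

**Remark 2.4.** The formulas for the constants and the iteration are not consistent throughout the text of [8] available to us. We have used those required by its proofs. In particular, the derivative is frozen at \(x_0\), the rate is \(\rho\), and \(c<1\), which is what makes \(r\) positive. Beyond this, the statement needs three corrections:

1. The uniqueness ball of radius \(r_1\) must be open.
2. Uniqueness in that ball does not follow from a condition on \(F'\) in \(B_r[x_0]\) alone. The proof in [8] also uses the condition on the larger ball.
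3. The residual in (i) must include \(Tx_0\), as it does in [8, Theorem 2.4].

Example 2.6 shows that the statement is false if any one of these is omitted. In all other respects Theorem 2.3 is at least as strong as the original. Condition (iv) compares derivatives only with \(F'_{x_0}\), the values \(\alpha=0,1\) are allowed, and the error constant \(r\) is smaller than \(d/h\). The case \(T=0\) is the subject of [8, Corollary 2.6], and taking also \(\alpha=0\) gives Uko's method with frozen derivative.

**Remark 2.5.** Theorem 2.3 contains Minty's theorem. Indeed, take \(D=H\), \(Fx=x-w\), \(T=0\), \(\eta=1\), \(K_0=L=0\), any \((x_0,u_0)\in G\), any admissible \(\beta\), and \(0<K<1/(2\beta)\). Then (a) shows that \(w\) lies in the range of \(I+G\). Every proof of the theorem must therefore prove or quote a result of that strength. Here Lemma 2.1 does this work, starting from the definition of maximality.

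**Example 2.6.** Let \(H=D=\mathbb R\), \(G=0\), \(x_0=0\), \(F(x)=x^2+4x+2\) and \(T(x)=-x\). The hypotheses hold with \(\eta=4\), \(K_0=0\), \(L=1\) and \(K=\beta=2\). We have \(c=h=\delta=\frac14\), \(r=1\) and \(r_1=2\).

1. The solutions of (1) are \(-1\) and \(-2\). So uniqueness fails in the closed ball \(B_{r_1}[x_0]\), and neither radius can be improved.
2. Add \((\min\{x+1,0\})^2\) to \(F\). The new function is continuously differentiable, and its derivative is still \(2\)-Lipschitz on \(B_r[x_0]\). Now \(-1\) and \(-\frac32\) are both solutions in \(B_{r_1}(x_0)\).
3. Keep the original \(F\) and take \(T(x)=1-x\). If (i) required only \(\|Fx_0+u_0\|\le\beta\), all hypotheses would hold with the same constants. But (1) becomes \(x^2+3x+3=0\), which has no real solution.
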